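\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A two-dimensional Stein phenomenon}\\[2mm]
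{\bfseries\Large for the critical Heston model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine for which linear functions of the drift parameter of a Heston model the maximum likelihood estimator (MLE) is locally asymptotically admissible, the error being measured by the observed information. In the subcritical case inadmissibility starts in dimension three, as in Stein's theorem. In the critical case it starts in dimension two, and we give a complete classification. For instance, the MLE of the two drift parameters of the log-price is admissible if and only if the noises of price and volatility are uncorrelated. We also express the local asymptotic minimax risk of every linear function in the critical case through one constant. Apart from an explicit class of functions, the MLE is not minimax, and no estimator dominating it is minimax either. The two-dimensional Stein phenomenon also holds exactly on every finite time interval.
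\end{abstract}

\section{Introduction}

The model of Heston \cite{Hes} describes a log-price $X$ and its variance factor $Y$ by
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\ge0.
\end{equation}
Here $W$ and $B$ are independent Wiener processes, and $\sigma_1,\sigma_2>0$ and $\varrho\in(-1,1)$ are known. The drift parameter $\theta=(a,\alpha,b,\beta)^\top$ is estimated from a path on $[0,T]$. The model is called subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$.

Barczy and Pap \cite{BarPap} found the limit laws of the maximum likelihood estimator (MLE). Benke and Pap \cite{BenPap}, extending work of Overbeck \cite{Ove} on the Cox--Ingersoll--Ross (CIR) process $Y$, studied the limit experiments for $a>\sigma_1^2/2$. They obtained local asymptotic normality (LAN) for $b>0$, and local asymptotic mixed normality of a submodel for $b<0$. In these cases they concluded that the MLE is optimal. For $b=0$ their four-dimensional family is only locally asymptotically quadratic (LAQ), and no such conclusion is available. Later work on the CIR process treats discrete observations, see Ben Alaya et al.\ \cite{BKT} and Ning \cite{Nin}.

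Under LAN, the MLE of $k$ parameters can be improved at all local alternatives exactly when $k\ge3$, see Stein \cite{Ste}, James and Stein \cite{JamSte} and Hansen \cite{Han2}. We ask what becomes of the number three at a critical point. The loss is the squared error standardized by the observed information. It does not depend on the choice of linear coordinates, and for the MLE it equals the likelihood ratio statistic.

Let $L$ be a $k\times4$ matrix of rank $k\ge1$, and let $S$ be the covariance matrix in \eqref{S}. Put
\begin{equation}\label{tau}
\tau:=\max\bigl\{|\sigma_1x_1+\varrho\sigma_2x_2| : (0,0,x_1,x_2)\text{ is in the row space of }L,\ x^\top Sx\le1\bigr\}.
\end{equation}
If $L\theta$ is a subvector of $\theta$, then $\tau=1$ when it contains $b$, $\tau=|\varrho|$ when it contains $\beta$ but not $b$, and $\tau=0$ otherwise. We prove that in the critical case the MLE of $L\theta$ is locally asymptotically admissible if and only if
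\[
k+\mathbf 1_{\{\tau>0\}}\le2
\]
(see Theorem \ref{Thm_adm}). So mean reversion adds one dimension, and it can do so even as a nuisance parameter. The local asymptotic minimax risk is $k+\tau^2\gamma$, where $\gamma>0$ depends only on $a/\sigma_1^2$. If $\tau>0$, it is attained neither by the MLE nor by any estimator dominating the MLE (see Theorem \ref{Thm_minimax}). Finally, if $a$ and $\alpha$ are known, then for every $T$ the MLE of $(b,\beta)$ is inadmissible, although the MLE of each linear combination of $b$ and $\beta$ is admissible (see Theorem \ref{Thm_finite}).

The closest earlier result that we know is due to Hansen \cite{Han1}. He found numerically that shrinkage improves the unstandardized mean squared error of least squares for a single autoregressive root near unity. For our loss no improvement is possible in dimension one, so the gain has to come from combining coordinates. Gushchin \cite{Gus} and Ploberger and Phillips \cite{PloPhi} proved optimality of the MLE under LAQ in senses different from ours. Stein effects in dimension two are known for Poisson means and gamma scales (Clevenson and Zidek \cite{CleZid}, Berger \cite{Ber}). They are also known as higher order effects for stationary autoregressions (Tanaka and Komaki \cite{TanKom}). Here the effect is of first order, and the likelihood has exactly Gaussian shape.

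Our admissibility proofs use the method of Blyth \cite{Bly} in the form of Brown and Hwang \cite{BroHwa}. The guiding idea is Brown's \cite{Bro} link between admissibility and recurrence; see Hartigan \cite{Har} for an asymptotic version. The expected inverse information grows linearly in the local mean reversion parameter $\eta$, and the form $\int_0^\infty\eta f'(\eta)^2\,\dd\eta$ is the radial Dirichlet form of the plane. This suggests that $\eta$ counts twice. The main work is to turn this heuristic into estimators that dominate at every parameter value, which we do by means of Proposition \ref{key}.

\section{Risks in quadratic experiments}\label{sec_quad}

We write $e_i$ for the coordinate vectors, $I_p$ for the unit matrix, and $\|x\|_J^2:=x^\top Jx$. The letter $C$ denotes finite constants that may change from line to line.

\begin{Def}
A quadratic experiment is a family $(\QQ_h)_{h\in\RR^p}$ of probability measures, together with a random vector $\hh$ and a symmetric, strictly positive definite random matrix $J$, such that
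\begin{equation}\label{quad}
\dd\QQ_h=\exp\Bigl\{h^\top J\hh-\frac12h^\top Jh\Bigr\}\,\dd\QQ_0,\qquad h\in\RR^p,
\end{equation}
and $h\mapsto\EE_h\|J^{-1}\|+\EE_h\|\hh-h\|_J^2$ is locally bounded.
\end{Def}

We prescribe only the law of $(\hh,J)$ and leave the sample space arbitrary, so randomized estimators are included. Let $P$ be a non-random orthogonal projection of rank $k$ commuting with $J$. An estimator of $Ph$ is a random vector $\delta$ in the range of $P$. Its risk and the risk of the MLE are
\[
R(\delta,h):=\EE_h\|\delta-Ph\|_J^2,\qquad R_0(h):=R(P\hh,h).
\]
If $R(\delta,h)<\infty$, then with $u:=\delta-P\hh$ we have
\begin{equation}\label{diff}
R(\delta,h)-R_0(h)=\EE_h\bigl(\|u\|_J^2+2u^\top J(\hh-h)\bigr).
\end{equation}

\begin{Lem}\label{Blyth}
Let $f:\RR^p\to\RR$ be Lipschitz with compact support, and put $\cD(f):=\int\EE_h\|P\nabla f(h)\|_{J^{-1}}^2\,\dd h$. If $R(\delta,\cdot)$ is locally bounded, then
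\[
\int f^2\bigl(R(\delta,\cdot)-R_0\bigr)\,\dd h
=\int\EE_h\|fu-2J^{-1}P\nabla f\|_J^2\,\dd h-4\cD(f).
\]
\end{Lem}

\noindent{\bf Proof.}
The vector $J(\hh-h)$ is the logarithmic gradient in $h$ of the density in \eqref{quad}. Fubini's theorem and integration by parts give
\begin{equation}\label{parts}
\int f^2\,\EE_h\bigl(u^\top J(\hh-h)\bigr)\,\dd h=-\int\nabla(f^2)^\top\EE_h(u)\,\dd h.
\end{equation}
Both integrals converge absolutely, because $|u^\top J(\hh-h)|\le\|u\|_J\|\hh-h\|_J$ and $\|u\|\le\|u\|_J\|J^{-1}\|^{1/2}$. Now insert \eqref{parts} into \eqref{diff}, use $Pu=u$, and complete the square.
\proofend

\begin{Cor}\label{criterion}
{\rm(i)} Let $j\in\{0,1\}$ and $k+j\le2$. Suppose that $\EE_h\|J^{-1}\|\le C(1+\|Ph\|)^j$ whenever $\|h-Ph\|\le2$. Then $R(\delta,\cdot)\le R_0$ implies $\delta=P\hh$ almost surely.

{\rm(ii)} Let $k\ge3$. Suppose that under each $\QQ_h$, given $J$, the vector $J^{1/2}P(\hh-h)$ is standard normal on the range of $P$. Then $\delta:=\bigl(1-(k-2)\|P\hh\|_J^{-2}\bigr)P\hh$ satisfies $R(\delta,h)<R_0(h)$ for all $h$.
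\end{Cor}

\noindent{\bf Proof.}
(i) Let $\chi(x):=\min\{1,(2-x)^+\}$ and
\[
f_n(h):=\chi(\|h-Ph\|)\,\chi\Bigl(1+\frac{\log\|Ph\|}{\log n}\Bigr).
\]
Then $f_n=1$ on the unit ball, and $\cD(f_n)\le C(\log n)^{-2}\int_1^nx^{k+j-3}\,\dd x\to0$. Lemma \ref{Blyth} and the triangle inequality give $\int f_n^2\,\EE_h\|u\|_J^2\,\dd h\le16\cD(f_n)$. Hence $u=0$ almost surely under some $\QQ_h$, and so under all of them.

(ii) This is the theorem of James and Stein \cite{JamSte}, applied conditionally on $J$.
\proofend

\section{Heston models and their limit experiments}\label{sec_Heston}

Fix the initial value $(y_0,x_0)$ in \eqref{SDE}. Before Section \ref{sec_finite} we assume $y_0>0$ and $a>\sigma_1^2/2$. Let $\PP_{\theta,T}$ be the law of the path on $[0,T]$, and put
\begin{equation}\label{S}
\Sigma:=\begin{bmatrix}\sigma_1&0\\ \sigma_2\varrho&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix},\quad
S:=\Sigma\Sigma^\top,\quad
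G_T:=\begin{bmatrix}\int_0^T\frac{\dd s}{Y_s}&-T\\-T&\int_0^TY_s\,\dd s\end{bmatrix}\otimes S^{-1}.
\end{equation}
By \cite[Corollary 6.2]{BenPap}, the log-likelihood is a quadratic polynomial in $\theta$ with Hessian $-G_T$. The matrix $G_T$ is strictly positive definite, since $Y$ is almost surely non-constant. The MLE $\htheta_T$ is the maximizer of this polynomial over $\RR^4$. The loss of an estimate $\psi$ of $L\theta$ is
\begin{equation}\label{loss}
\ell_T(\psi,\theta):=(\psi-L\theta)^\top(LG_T^{-1}L^\top)^{-1}(\psi-L\theta).
\end{equation}
In the submodel with known $a$ and $\alpha$ we use the same notation, with $\theta=(b,\beta)^\top$ and $G_T=\bigl(\int_0^TY_s\,\dd s\bigr)S^{-1}$.

Next we describe the critical limit experiment. Let $\nu>0$, $y\ge0$ and $m:=\nu+y$. For $\eta\in\RR$ consider
\begin{equation}\label{U}
\dd U_t=(\nu-\eta U_t)\,\dd t+\sqrt{U_t}\,\dd W_t,\qquad U_0=y,
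\end{equation}
with expectation denoted by $\EE_\eta$, and put
\[
K:=\int_0^1U_t\,\dd t,\qquad V:=\frac1K,\qquad\heta:=\frac{m-U_1}K,\qquad\varphi(\eta):=\EE_\eta(V).
\]

\begin{Def}
The experiment $\cH(\nu,y)$ has parameter $h\in\RR^4$. Under $\QQ_h$, the process $U$ solves \eqref{U} with $\eta=h_3$, and $J:=\diag(1,1,K,K)$, $\hh_3:=\heta$. Given $U$, the variables $\hh_1,\hh_2,\hh_4$ are independent and normal, with means $h_1,h_2,h_4$ and variances $1,1,V$.
\end{Def}

Each $U_t$ is a scaled non-central chi-square variable, and $\sup_{t\le1}\EE_\eta\ee^{\varepsilon U_t}<\infty$ for small $\varepsilon>0$. Thus Girsanov's theorem applies, see \cite[Corollary 3.5.14]{KarShr}, and it yields \eqref{quad}. Together with Lemma \ref{moments}, this shows that $\cH(\nu,y)$ is a quadratic experiment. The same exponential moments allow differentiation under the expectation. Namely, if a functional $F$ of $U$ is square integrable for all $\eta$, then $\EE_\eta(F)$ is smooth in $\eta$, and
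\begin{equation}\label{score}
\partial_\eta\EE_\eta(F)=\EE_\eta\bigl(FK(\heta-\eta)\bigr),\qquad
\partial_\eta^2\EE_\eta(F)=\EE_\eta\bigl(F[K^2(\heta-\eta)^2-K]\bigr).
\end{equation}

For invertible scaling matrices $r_T$, put $\hh_T:=r_T^{-1}(\htheta_T-\theta)$ and $J_T:=r_T^\top G_Tr_T$. The log-likelihood ratio of $\theta+r_Th$ to $\theta$ is $h^\top J_T\hh_T-\frac12h^\top J_Th$. The next result restates Theorems 7.1 and 8.1 and the second part of Theorem 9.1 of Benke and Pap \cite{BenPap}. Their scaling matrices have been multiplied from the right by constant invertible matrices.

\begin{Thm}\label{BP}
In each of the following cases, $(\hh_T,J_T)$ converges in law under $\PP_{\theta,T}$ to $(\hh,J)$ as $T\to\infty$.

{\rm(i)} Let $b>0$ and $r_T:=T^{-1/2}J_\theta^{-1/2}$, where $J_\theta$ is the non-random limit of $G_T/T$. Then $J=I_4$ and $\hh$ is standard normal.

{\rm(ii)} Let $b=0$ and
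\[
r_T:=\diag\biggl(\sqrt{\frac{a-\sigma_1^2/2}{\log T}},\ \frac1{\sigma_1T}\biggr)\otimes\Sigma.
\]
Then $(\hh,J)$ is distributed as in $\cH(a/\sigma_1^2,0)$ under $\QQ_0$.

{\rm(iii)} Let $b<0$, let $a$ and $\alpha$ be known, and let $r_T:=\ee^{bT/2}\Sigma$. Then $J=\xi I_2$, where $\xi$ is a positive multiple of a non-central chi-square variable with $4a/\sigma_1^2$ degrees of freedom. Given $J$, the vector $\hh$ is centered normal with covariance $J^{-1}$.
\end{Thm}

In (ii), $\sigma_1^2U$ is the limit process $\mathcal Y$ of \cite{BenPap}, and the local alternative has $b=h_3/T$. From now on $r_T$ is as in Theorem \ref{BP}.

\begin{Def}
The local asymptotic risk at $\theta$ of a family $\psi=(\psi_T)_{T>0}$ of estimators of $L\theta$ is
\[
\cR(\psi,h):=\lim_{n\to\infty}\limsup_{T\to\infty}\int\min\{n,\ell_T(\psi_T,\theta+r_Th)\}\,\dd\PP_{\theta+r_Th,T}.
\]
The family is locally asymptotically admissible at $\theta$ if no family has a risk that is nowhere larger and somewhere smaller. It is locally asymptotically minimax at $\theta$ if it minimizes $\sup_h\cR(\psi,h)$.
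\end{Def}

\begin{Lem}\label{transfer}
In any case of Theorem \ref{BP}, suppose that there are invertible non-random matrices $A_T$ with $D_T:=A_TLr_T\to D$, where $DD^\top=I_k$ and $P:=D^\top D$ commutes with $J$.

{\rm(i)} If $\cR(\psi,0)<\infty$, then there is an estimator $\delta$ of $Ph$ in the limit experiment with $R(\delta,\cdot)\le\cR(\psi,\cdot)$.

{\rm(ii)} We have $\cR(L\htheta,\cdot)=R_0$. If an estimator $\delta$ of $Ph$ is a Borel function of $(\hh,J)$, then $\cR(\psi,\cdot)=R(\delta,\cdot)$ for some family $\psi$.
\end{Lem}

\noindent{\bf Proof.}
With $d_T:=A_T(\psi_T-L\theta)$ we have
\[
\ell_T(\psi_T,\theta+r_Th)=(d_T-D_Th)^\top(D_TJ_T^{-1}D_T^\top)^{-1}(d_T-D_Th).
\]
Suppose that $(d_T,\hh_T,J_T)$ converges in law under $\PP_{\theta,T}$ to $(d,\hh,J)$ along some sequence, and call the limit law $\QQ_0$. The limiting likelihood ratios have mean one. Hence Le Cam's first and third lemmas \cite[Lemma 6.4 and Theorem 6.6]{Vaart} give convergence under $\PP_{\theta+r_Th,T}$ to the law $\QQ_h$ in \eqref{quad}. Since $P$ commutes with $J$, we have $(DJ^{-1}D^\top)^{-1}=DJD^\top$. So, for every $h$, the loss converges in law along this sequence to $\|\delta-Ph\|_J^2$, where $\delta:=D^\top d$.

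In (i), Markov's inequality shows that $\ell_T(\psi_T,\theta)$, and hence $d_T$, is asymptotically tight. Thus such a sequence exists, and monotone convergence gives the claim.

For the MLE we have $d_T=D_T\hh_T$, so convergence holds along every sequence with $\delta=P\hh$. For a Borel function $\delta$, choose continuous functions $\delta_n\to\delta$ in $\QQ_0$-probability, and take $d_T:=D\delta_{n(T)}(\hh_T,J_T)$. Weak convergence is metrizable, so $(d_T,\hh_T,J_T)$ converges to $(D\delta,\hh,J)$ if $n(T)\to\infty$ slowly enough. This proves (ii).
\proofend

\section{An inequality for the integrated CIR process}\label{sec_key}

By the comparison theorem \cite[Proposition 5.2.18]{KarShr}, the variable $V$ is stochastically increasing in $\eta$. Thus
\begin{equation}\label{mono}
\partial_\eta\EE_\eta F(V)\ge0\qquad\text{for every bounded non-decreasing }F.
\end{equation}
We need a quantitative version that is uniform in $\eta\in\RR$.

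\begin{Pro}\label{key}
For all $\nu>0$ and $y\ge0$ there is $\kappa\in(0,1)$ such that
\[
\partial_\eta\EE_\eta\Bigl(\frac V{V+s}\Bigr)\ge\kappa\,\EE_\eta\Bigl(\frac V{1+V}\,\frac s{(V+s)^2}\Bigr),\qquad\eta\in\RR,\quad s\ge1.
\]
\end{Pro}

The proof uses the bond price formula of Cox et al.\ \cite{CIR}. Let $\mu$ be $\nu$ times Lebesgue measure on $[0,1]$ plus an atom of size $y$ at $1$, so that $\mu$ has total mass $m$. For $\lambda>0$,
\begin{equation}\label{Laplace}
\EE_\eta\ee^{-\lambda K}=\ee^{-\Psi(\eta,\lambda)},\qquad\Psi:=\int\omega\,\dd\mu,\qquad
\omega'=\lambda-\eta\omega-\frac{\omega^2}2,\quad\omega(0)=0.
\end{equation}
Explicitly, $\omega(t)=2\lambda/(\eta+\zeta\coth(\zeta t/2))$ with $\zeta:=\sqrt{\eta^2+2\lambda}$. In particular, $\omega$ is positive and increasing on $(0,1]$.

\medskip
\noindent{\bf Proof of Proposition \ref{key}.}
Put $p_1:=\partial_\lambda\omega$, $p_2:=-\partial_\lambda^2\omega$ and $q:=-\partial_\eta\omega$. Let
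\[
\Omega(t):=\int_0^t\omega(x)\,\dd x,\qquad
(\Gamma F)(t):=\int_0^t\ee^{-\eta(t-x)-\Omega(t)+\Omega(x)}F(x)\,\dd x.
\]
The operator $\Gamma$ is positive, and $\Gamma F$ solves $z'+(\eta+\omega)z=F$, $z(0)=0$. Differentiating \eqref{Laplace} gives
\[
p_1=\Gamma1,\qquad p_2=\Gamma(p_1^2),\qquad q=\Gamma\omega.
\]
Hence $\omega$ and $\Psi$ are increasing and concave in $\lambda$, and decreasing in $\eta$. They vanish at $\lambda=0$, so $\omega\ge\lambda p_1$ and $q\ge\lambda\Gamma p_1$.

\smallskip
{\em The case $\eta\ge0$.}
Here $p_1\le1$, so $p_2\le\Gamma p_1$. Moreover, $(p_1^2)'+(\eta+\omega)p_1^2\le2p_1$, so $p_1^2\le2\Gamma p_1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\lambda\EE_\eta(K^2\ee^{-\lambda K})
&=\lambda\ee^{-\Psi}\biggl[\Bigl(\int p_1\,\dd\mu\Bigr)^2+\int p_2\,\dd\mu\biggr]\\
&\le(2m+1)\,\ee^{-\Psi}\int q\,\dd\mu=(2m+1)\,\partial_\eta\EE_\eta\ee^{-\lambda K}.
\end{align*}
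Integrate this against $s^{-1}\ee^{-\lambda/s}\,\dd\lambda$. The derivative may be taken outside by \eqref{score} and Fubini's theorem, and we get
\[
\EE_\eta\Bigl(\frac s{(V+s)^2}\Bigr)\le(2m+1)\,\partial_\eta\EE_\eta\Bigl(\frac V{V+s}\Bigr).
\]

{\em The case $\eta<0$.}
We first show that
\begin{equation}\label{Psi}
-\partial_\eta\Psi=\int q\,\dd\mu\ge\frac1{18}\min\{\Psi,\nu\}.
\end{equation}
Let $H(t):=\int_0^t\ee^{|\eta|x}\,\dd x$, and suppose that $\Omega(t)\le1$. From $\omega'=\lambda+(|\eta|-\omega/2)\omega$ we get $\ee^{-1/2}\lambda H\le\omega\le\lambda H$ on $[0,t]$. By Chebyshev's integral inequality,
\begin{align*}
q(t)&\ge\ee^{-3/2}\lambda\int_0^t\ee^{|\eta|(t-x)}H(x)\,\dd x
=\ee^{-3/2}\lambda\int_0^tx\ee^{|\eta|x}\,\dd x\\
&\ge\frac{\ee^{-3/2}}2\,t\lambda H(t)\ge\frac{t\omega(t)}9.
\end{align*}
Since $\omega$ is increasing, the same inequality yields $\int_0^tq\ge t\Omega(t)/18$. If $\Omega(1)\le1$, these bounds give $\int q\,\dd\mu\ge\Psi/18$. Otherwise $\Omega(t_0)=1$ for some $t_0<1$. Then $\int_0^{t_0}q\ge t_0/18$, while $q(t)=(\Gamma\omega)(t)\ge1-\ee^{-\Omega(t)}\ge1/2$ for $t\ge t_0$. So $\int q\,\dd\mu\ge\nu/18$, and \eqref{Psi} is proved.

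Put $c_0:=\min\{\Psi(0,1),\nu\}>0$. As $\Psi(\eta,1)\ge c_0$, there is $\lambda_0\in(0,1]$ with $\Psi(\eta,\lambda_0)=c_0$. By concavity and \eqref{Psi}, we have $-\partial_\eta\Psi\ge c_0/36$ for $\lambda\ge\lambda_0/2$. On $(0,\lambda_0]$ the function $\ee^{-\lambda-\Psi}$ lies between $\ee^{-1-c_0}$ and $1$. Therefore
\[
\EE_\eta\Bigl(\frac V{1+V}\Bigr)=\int_0^\infty\ee^{-\lambda-\Psi}\,\dd\lambda
\le(1+\ee^{1+c_0})\int_{\lambda_0/2}^\infty\ee^{-\lambda-\Psi}\,\dd\lambda
\le\frac1{\kappa_0}\,\partial_\eta\EE_\eta\Bigl(\frac V{1+V}\Bigr),
\]
where $\kappa_0:=c_0/(36(1+\ee^{1+c_0}))$. For $s\ge1$, the function $v/(v+s)-v/(s(1+v))$ is non-decreasing in $v$. Hence \eqref{mono} gives
\[
\partial_\eta\EE_\eta\Bigl(\frac V{V+s}\Bigr)\ge\frac{\kappa_0}s\,\EE_\eta\Bigl(\frac V{1+V}\Bigr)
\ge\kappa_0\,\EE_\eta\Bigl(\frac V{1+V}\,\frac s{(V+s)^2}\Bigr).
\]
The assertion follows with $\kappa:=\min\{\kappa_0,1/(2m+1)\}$.
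\proofend

\section{Subcritical and supercritical cases}

Away from criticality the picture is the classical one. We record it for comparison.

\begin{Pro}\label{noncrit}
If $b>0$, then the MLE of $L\theta$ is locally asymptotically admissible at $\theta$ if and only if $k\le2$. If $b<0$ and $a,\alpha$ are known, then the MLE of $(b,\beta)$ is locally asymptotically admissible.
\end{Pro}

\noindent{\bf Proof.}
The row space of $Lr_T$ does not depend on $T$, and $J$ is a multiple of the unit matrix. So Lemma \ref{transfer} applies. The law of $J$ does not depend on $h$. Moreover, $\EE_h\|J^{-1}\|<\infty$, which for $b<0$ follows from $4a/\sigma_1^2>2$. Now use Corollary \ref{criterion}, with $j=0$ in part (i).
\proofend

\section{Critical case}

\begin{Thm}\label{Thm_adm}
Let $a>\sigma_1^2/2$, $b=0$ and $\alpha,\beta\in\RR$. Let $L$ be a $k\times4$ matrix of rank $k$, and let $\tau$ be given by \eqref{tau}. The MLE of $L\theta$ is locally asymptotically admissible at $\theta$ if and only if
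\[
k+\mathbf 1_{\{\tau>0\}}\le2.
\]
If this condition fails, then some family $\psi$ satisfies $\cR(\psi,h)<\cR(L\htheta,h)$ for every $h\in\RR^4$.
\end{Thm}

\noindent{\bf Proof.}
{\em Step 1: passage to the limit.}
The row space of $L$ has a basis consisting of vectors $(x_i^\top,\bar x_i^\top)$, $i\le k_1$, and $(0,0,x_i^\top)$, $k_1<i\le k$, where $x_i,\bar x_i\in\RR^2$ and the vectors $\Sigma^\top x_i$ are orthonormal within each group. Multiply these rows by $r_T$ and rescale them. Since $\sqrt{\log T}/T\to0$, they converge to $(x_i^\top\Sigma,0,0)$ and $(0,0,x_i^\top\Sigma)$, respectively.

So Lemma \ref{transfer} applies, and the range of $P$ is $E_1\oplus E_2$, with $E_1\subset\operatorname{span}(e_1,e_2)$ and $E_2\subset\operatorname{span}(e_3,e_4)$. The first coordinate of $\Sigma^\top x$ is $\sigma_1x_1+\varrho\sigma_2x_2$, whence
\[
\tau=\|Pe_3\|,\qquad Pe_3\in\tau^2e_3+\RR e_4.
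\]
It remains to study the estimation of $Ph$ in $\cH(\nu,y)$. We allow any $\nu>0$ and $y\ge0$, and write $\eta=h_3$.

\smallskip
{\em Step 2: the cases covered by Corollary \ref{criterion}.}
By Lemma \ref{moments},
\[
\EE_h\|J^{-1}\|\le1+\varphi(\eta)\le C(1+|\eta|)\le C(1+\tau\|Ph\|+\|h-Ph\|).
\]
Part (i) of the corollary, with $j=\mathbf 1_{\{\tau>0\}}$, proves admissibility when $k+j\le2$. If $\tau=0$ and $k\ge3$, then the range of $P$ is $\operatorname{span}(e_1,e_2,e_4)$, and part (ii) applies. We are left with the case $\tau>0$, $k\ge2$.

\smallskip
{\em Step 3: the dominating estimator.}
If $E_1\ne\{0\}$ (Case I), let $e$ be a unit vector in $E_1$. Otherwise (Case II) we have $E_2=\operatorname{span}(e_3,e_4)$ and $Pe_3=e_3$, and we take $e:=e_4$. Put $Z:=e^\top\hh$ and $z:=e^\top h$. Given $U$, the variable $Z$ is normal with mean $z$ and variance $V_*$, where $V_*=1$ in Case I and $V_*=V$ in Case II. Define four functions of $v>0$ and $x\in\RR$ by
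\[
\begin{array}{c|c|c}
&\text{Case I}&\text{Case II}\\ \hline
\rule{0pt}{22pt}f&\dfrac v{v+1+x^2}&\dfrac v{v+\sqrt{1+v+x^2}}\\[4mm]
A&\dfrac v{(1+v)(v+1+x^2)}&\dfrac v{(1+v)^2+x^2}\\[4mm]
\bar A&\dfrac{2vx^2}{(1+v)(v+1+x^2)^2}&\dfrac{2vx^2}{((1+v)^2+x^2)^2}\\[4mm]
g&xA&xA
\end{array}
\]
When no argument is shown, they are evaluated at $(V,Z)$. Direct calculation shows that in both cases
\begin{equation}\label{fg}
\partial_xg=A-\bar A,\qquad f^2/V\le A,\qquad g^2/V_*\le A.
\end{equation}
With $c:=\kappa/8000$, where $\kappa$ comes from Proposition \ref{key}, let
\begin{equation}\label{delta}
\delta:=P\hh+u,\qquad u:=-\frac c2\bigl(f\,Pe_3+c\tau^2g\,e\bigr).
\end{equation}
In Step 4 we prove that
\begin{equation}\label{main}
\EE_h\bigl(fK(\heta-\eta)\bigr)\ge c\,\EE_h(\bar A).
\end{equation}

The vectors $Pe_3$ and $e$ are orthogonal eigenvectors of $J$, with eigenvalues $1/V$ and $1/V_*$. So \eqref{fg} gives
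\begin{equation}\label{usize}
\|u\|_J^2\le\frac{c^2\tau^2}2A.
\end{equation}
Next, $\EE_h\bigl(f\,(Pe_3)^\top J(\hh-h)\bigr)=\tau^2\EE_h(fK(\heta-\eta))$. In Case II this holds because $Pe_3=e_3$. In Case I it holds because $\hh_4-h_4$ is centered given $(U,Z)$. Gaussian integration by parts, conditionally on $U$, gives
\[
\EE_h\bigl(g\,e^\top J(\hh-h)\bigr)=\EE_h\bigl(g\,(Z-z)/V_*\bigr)=\EE_h(A-\bar A).
\]
Inserting these relations and \eqref{main} into \eqref{diff}, we obtain for every $h$
\begin{align*}
R(\delta,h)-R_0(h)
&\le\frac{c^2\tau^2}2\EE_h(A)-c\tau^2\bigl[c\EE_h(\bar A)+c\EE_h(A-\bar A)\bigr]\\
&=-\frac{c^2\tau^2}2\EE_h(A)<0.
\end{align*}

{\em Step 4: proof of \eqref{main}.}
In Case I, the variable $Z$ is independent of $U$. Condition on $Z$ and put $s:=1+Z^2$. Then $f=V/(V+s)$ and $\bar A\le2\frac V{1+V}\frac s{(V+s)^2}$. So \eqref{main} follows from \eqref{score} and Proposition \ref{key}.

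In Case II we may assume $z\ge0$, since $f$ and $\bar A$ are even in $x$. Let $N$ be standard normal, and put
\[
s:=\sqrt{1+z^2},\qquad F(v):=\EE f(v,z+\sqrt vN).
\]
By \eqref{score}, the left side of \eqref{main} is $\partial_\eta\EE_\eta F(V)$. Write $w:=\sqrt{1+v+x^2}$. As $\partial_x^2w\le1/w$, we have
\[
\partial_vf=\frac{w-v/(2w)}{(v+w)^2},\qquad\partial_x^2f\ge-\frac v{w(v+w)^2}.
\]
With $x=z+\sqrt vN$, the heat equation therefore gives
\[
F'(v)=\EE\Bigl(\partial_vf(v,x)+\frac12\partial_x^2f(v,x)\Bigr)\ge\EE\Bigl(\frac{1+x^2}{w(v+w)^2}\Bigr).
\]
The event $\{1\le N\le2\}$ has probability greater than $1/8$. On this event $x\ge z$ and $x^2\ge v$, so $(1+x^2)/w\ge s/\sqrt2$. Also $w\le s+\sqrt{5v}$ and $\sqrt v\le(v+s)/2$, so $(v+w)^2\le\frac92(v+s)^2$. Consequently $F'(v)\ge s/(51(v+s)^2)$. By \eqref{mono} and Proposition \ref{key},
\begin{equation}\label{lower}
\partial_\eta\EE_\eta F(V)\ge\frac\kappa{51}\,\EE_\eta\Bigl(\frac V{1+V}\,\frac s{(V+s)^2}\Bigr).
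\end{equation}

To bound $\bar A$, put $\rho(x):=\sqrt{(1+v)^2+x^2}$. This function is $1$-Lipschitz and at least $2\sqrt v$. Hence, for $x=z+\sqrt vN$,
\[
\frac{v+s}{\sqrt2}\le\rho(z)\le\rho(x)\Bigl(1+\frac{|N|}2\Bigr),\qquad x^2\le(z^2+v)(1+N^2).
\]
We have $\EE\bigl((1+N^2)(1+|N|/2)^4\bigr)<18$ and $(1+v)(z^2+v)\le s(v+s)^2$. It follows that
\[
\EE\bar A(v,z+\sqrt vN)\le144\,\frac{v(z^2+v)}{(v+s)^4}\le144\,\frac v{1+v}\,\frac s{(v+s)^2}.
\]
Since $51\cdot144<8000$, this and \eqref{lower} prove \eqref{main}.
\proofend

\begin{Rem}
For subvectors of $\theta$, Theorem \ref{Thm_adm} reads as follows. The MLE is locally asymptotically admissible for each single coordinate and for $(a,\alpha)$. It is inadmissible for $(a,b)$, $(\alpha,b)$, $(b,\beta)$, and for any three or four coordinates. For $(a,\beta)$ and $(\alpha,\beta)$ it is admissible exactly when $\varrho=0$.

As in the James--Stein construction, the improved estimators use a shrinkage target, which is supplied by the point of localization. We have not optimized $c$, and the gain guaranteed by the proof is numerically small.
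\end{Rem}

We turn to minimaxity. From here to the end of the section, $\nu=a/\sigma_1^2$ and $y=0$. For a real Borel function $d$ of $(\heta,K)$ put
\[
R_1(d,\eta):=\EE_\eta\bigl(K(d-\eta)^2\bigr),\qquad\gamma:=\inf_d\sup_{\eta\in\RR}R_1(d,\eta)-1.
\]

\begin{Thm}\label{Thm_minimax}
Under the assumptions of Theorem \ref{Thm_adm}, the following hold.

{\rm(i)} The MLE has local asymptotic risk $\cR(L\htheta,h)=k+\tau^2\varphi''(h_3)$.

{\rm(ii)} We have $\inf_\psi\sup_h\cR(\psi,h)=k+\tau^2\gamma$, where $0<\gamma<\max\varphi''<\infty$. In particular, the MLE is locally asymptotically minimax at $\theta$ if and only if $\tau=0$.

{\rm(iii)} If $\cR(\psi,\cdot)\le\cR(L\htheta,\cdot)$, then $\sup_h\cR(\psi,h)=k+\tau^2\max\varphi''$. So for $\tau>0$ no such family is locally asymptotically minimax.
\end{Thm}

\noindent{\bf Proof.}
By Step 1 above and Lemma \ref{transfer}, we may work in $\cH(\nu,0)$. By Lemma \ref{moments}, the second moment matrix of $J^{1/2}(\hh-h)$ is $\diag(1,1,1+\varphi''(h_3),1)$. Multiplying by $P$ and taking the trace gives (i).

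\smallskip
{\em Step 1: reduction to one dimension.}
Since $\hh_4-h_4$ is centered given $U$, formula \eqref{diff} gives
\begin{equation}\label{lift}
R\bigl(P\hh+(d-\heta)Pe_3,\,h\bigr)=k+\tau^2\bigl(R_1(d,h_3)-1\bigr)
\end{equation}
for every $d$ with finite risk. Conversely, let $\delta$ have bounded risk. We show, by an averaging argument of Hunt--Stein type, that there is $d$ with
\begin{equation}\label{reduce}
k+\tau^2\bigl(R_1(d,\eta)-1\bigr)\le\sup_{h:\,h_3=\eta}R(\delta,h),\qquad\eta\in\RR.
\end{equation}

Let $\pi$ be a smooth, compactly supported probability density on $\RR^3$. Write $\xi:=(h_1,h_2,h_4)$ and $\pi_n(\xi):=n^{-3}\pi(\xi/n)$, and fix $h_3=\eta$. With $u=\delta-P\hh$, the function $\EE_h\|u\|$ is bounded in $\xi$. Integrating by parts in $h_i$, as in \eqref{parts}, gives
\[
\int\pi_n(\xi)\,\EE_h\bigl(u_iJ_{ii}(\hh_i-h_i)\bigr)\,\dd\xi=O(1/n),\qquad i\in\{1,2,4\}.
\]
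If $\tau=0$, then $u_3=0$, so \eqref{diff} shows that the right side of \eqref{reduce} is at least $k$.

If $\tau>0$, then $u_3=u^\top Pe_3$ implies $\|u\|_J^2\ge Ku_3^2/\tau^2$. With $d_*:=\heta+u_3/\tau^2$, formula \eqref{diff} yields
\[
\int\pi_nR(\delta,h)\,\dd\xi\ge k+\tau^2\Bigl(\int\pi_n\EE_h\bigl(K(d_*-\eta)^2\bigr)\,\dd\xi-1\Bigr)-O(1/n).
\]
The mixtures $\int\pi_n\QQ_h\,\dd\xi$, indexed by $\eta$, have likelihood ratios $\exp\{\eta K\heta-\eta^2K/2\}$. So $(\heta,K)$ is sufficient for them, and its law is unchanged by the mixing. Let $d_n$ be the conditional expectation of $d_*$ given $(\heta,K)$ under these mixtures. It does not depend on $\eta$. By Jensen's inequality, \eqref{reduce} holds with $\limsup_nR_1(d_n,\eta)$ in place of $R_1(d,\eta)$.

Taking $\eta=0$, we see that $(d_n)$ is bounded in $L^2(K\,\dd\QQ_0)$. By weak compactness and Mazur's lemma, suitable convex combinations of $d_n,d_{n+1},\ldots$ converge almost surely to some $d$. Convexity and Fatou's lemma give \eqref{reduce}.

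Relations \eqref{lift} and \eqref{reduce} show that the minimax risk is $k+\tau^2\gamma$. They also give (iii), which is now clear for $\tau=0$. If $\tau>0$ and $R(\delta,\cdot)\le R_0$, then \eqref{reduce} implies $R_1(d,\cdot)\le R_1(\heta,\cdot)$. So $d=\heta$ by Corollary \ref{criterion}(i), applied with $k=j=1$ to the one-dimensional experiment generated by $(\heta,K)$. Then \eqref{reduce} gives $\sup_hR(\delta,h)\ge\sup_hR_0(h)$.

\smallskip
{\em Step 2: $\gamma>0$.}
In the one-dimensional experiment, Lemma \ref{Blyth} gives
\begin{equation}\label{gamma}
\gamma\int f^2\,\dd\eta\ge\int\bigl(\varphi''f^2-4\varphi(f')^2\bigr)\,\dd\eta
=\int\bigl(-2\varphi'ff'-4\varphi(f')^2\bigr)\,\dd\eta
\end{equation}
for every Lipschitz $f$ with compact support. Let $f$ vanish outside $[-2n,n^2]$, be linear on $[-2n,-n]$, equal $1$ on $[-n,n]$, and equal $2-\log\eta/\log n$ on $[n,n^2]$.

Since $\varphi$ is positive and non-decreasing, the interval $[-2n,-n]$ contributes at least $-6\varphi(0)/n$ to the right side of \eqref{gamma}. The bound $\varphi(\eta)\le C(1+|\eta|)$ gives $\int_n^{n^2}\varphi(f')^2=O(1/\log n)$. On $[n,n^2]$ the function $H:=-2ff'$ decreases from $2/(n\log n)$ to $0$ and has integral $1$. Using $\varphi(\eta)\ge\eta/m$, we get
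\begin{align*}
\int_n^{n^2}\varphi'H\,\dd\eta&=\int_n^{n^2}(\varphi(\eta)-\varphi(n))(-H'(\eta))\,\dd\eta\\
&\ge\frac1m+\Bigl(\frac nm-\varphi(n)\Bigr)H(n)=\frac1m-O\Bigl(\frac1{\log n}\Bigr).
\end{align*}
So the right side of \eqref{gamma} is positive for large $n$.

\smallskip
{\em Step 3: $\gamma<\max\varphi''$.}
The choice $d=\heta$ shows that $\Lambda:=\sup\varphi''\ge\gamma>0$. By Lemma \ref{moments}, the supremum is attained and the set $\{\varphi''\ge\Lambda/2\}$ is compact. For $d:=\heta-\varepsilon V/(1+V)$, formula \eqref{score} gives
\[
R_1(d,\eta)-1\le\varphi''(\eta)-2\varepsilon\,\partial_\eta\EE_\eta\Bigl(\frac V{1+V}\Bigr)+\frac{\varepsilon^2}4.
\]
The derivative is continuous, and it is positive by Proposition \ref{key}. Hence it is bounded away from zero on that compact set. For small $\varepsilon>0$ the supremum of the right side is therefore less than $\Lambda$.
\proofend

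\begin{Rem}
Under LAN, every estimator dominating the MLE is minimax. Part (iii) says that at a critical point with $\tau>0$ none is. For the single parameter $\beta$, the local asymptotic minimax risk is $1+\varrho^2\gamma$. We have no closed form for $\gamma$, but \eqref{gamma} provides lower bounds.
\end{Rem}

\section{Finite time horizon}\label{sec_finite}

When $a$ and $\alpha$ are known, neither a limit nor the condition $a>\sigma_1^2/2$ is needed. The MLE is
\[
\begin{bmatrix}\widehat b_T\\ \widehat\beta_T\end{bmatrix}
=\frac1{\int_0^TY_s\,\dd s}\begin{bmatrix}y_0+aT-Y_T\\x_0+\alpha T-X_T\end{bmatrix}.
\]

\begin{Thm}\label{Thm_finite}
Let $a>0$, $\alpha\in\RR$, $y_0\ge0$ and $T>0$ be given, and let $(b,\beta)\in\RR^2$ be unknown. For the loss \eqref{loss}, the MLE of every non-zero linear combination of $b$ and $\beta$ is admissible. The MLE of $(b,\beta)$ is inadmissible. More precisely, put
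\[
V:=\frac{\sigma_1^2T^2}{\int_0^TY_s\,\dd s},\qquad
Z:=\frac{T(\sigma_1\widehat\beta_T-\varrho\sigma_2\widehat b_T)}{\sigma_2\sqrt{1-\varrho^2}},
\]
and $c:=\kappa/8000$, where $\kappa$ corresponds to $\nu=a/\sigma_1^2$ and $y=y_0/(\sigma_1^2T)$. Then
\begin{equation}\label{explicit}
\begin{bmatrix}\widehat b_T\\ \widehat\beta_T\end{bmatrix}
-\frac c{2\sigma_1T}\,\Sigma
\begin{bmatrix}V/\bigl(V+\sqrt{1+V+Z^2}\bigr)\\[1mm] cVZ/\bigl((1+V)^2+Z^2\bigr)\end{bmatrix}
\end{equation}
has strictly smaller expected loss than the MLE at every $(b,\beta)\in\RR^2$.
\end{Thm}

\noindent{\bf Proof.}
Put $U_t:=Y_{Tt}/(\sigma_1^2T)$ and $(h_3,h_4)^\top:=\sigma_1T\Sigma^{-1}(b,\beta)^\top$. Then $U$ solves \eqref{U} with $\eta=h_3=bT$, and $K=1/V$. The MLE of $(h_3,h_4)$ is $(\heta,Z)$, and
\[
Z-h_4=-\sigma_1T\,\frac{\int_0^T\sqrt{Y_s}\,\dd B_s}{\int_0^TY_s\,\dd s}
\]
is centered normal with variance $V$, given $Y$. Adjoin two independent normal observations with means $h_1,h_2$ and unit variances. By Girsanov's theorem, the result is the experiment $\cH(\nu,y)$. The loss \eqref{loss} becomes $\|\delta-Ph\|_J^2$, where the range of $P$ is a line in $\operatorname{span}(e_3,e_4)$ or this whole plane. Steps 2--4 in the proof of Theorem \ref{Thm_adm} now give both assertions, since \eqref{explicit} is the estimator \eqref{delta} of Case II.
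\proofend

\begin{Rem}
By \eqref{usize}, the squared $G_T$-distance between \eqref{explicit} and the MLE is at most $V/(1+V)^2$. As $T\to\infty$, almost surely $V\to\infty$ if $b>0$, and $V\to0$ if $b<0$. So \eqref{explicit} is asymptotically equivalent to the MLE at every non-critical point, and it keeps the efficiency of the MLE there.
\end{Rem}

\begin{Rem}
Let $\dd\xi_t=-\vartheta_1\xi_t\,\dd t+\dd W_t$ and $\dd\zeta_t=-\vartheta_2\xi_t\,\dd t+\dd B_t$ on $[0,1]$, with fixed initial values. Systems of this type arise as limits of predictive regressions with a nearly integrated regressor, see Jansson and Moreira \cite{JanMor}. Here $U=\xi^2/4$ solves \eqref{U} with $\nu=1/4$, and the proof above applies with $(h_3,h_4)=2(\vartheta_1,\vartheta_2)$. So for squared error weighted by $\int_0^1\xi_t^2\,\dd t$, least squares is admissible for each of $\vartheta_1,\vartheta_2$ and inadmissible for the pair.
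\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Inverse moments of the integrated CIR process}

\begin{Lem}\label{moments}
Let $\nu>0$ and $y\ge0$.

{\rm(i)} For each integer $n\ge1$ there is $C_n$ with $\EE_\eta(V^n)\le C_n(1+|\eta|)^n$ for all $\eta\in\RR$.

{\rm(ii)} The function $\varphi$ is smooth and non-decreasing, $\varphi(\eta)\ge\eta/m$, and
\[
\EE_\eta\bigl(K(\heta-\eta)^2\bigr)=1+\varphi''(\eta).
\]

{\rm(iii)} We have $\varphi''(\eta)\to0$ as $|\eta|\to\infty$.
\end{Lem}

\noindent{\bf Proof.}
(i) By \eqref{Laplace} and $x\coth x\le1+x$,
\[
\Psi\ge\frac\nu2\,\omega(1/2)\ge\frac{\nu\lambda}{2|\eta|+\sqrt{2\lambda}+4}
\ge\frac1C\min\Bigl\{\frac\lambda{1+|\eta|},\sqrt\lambda\Bigr\}.
\]
Insert this into $(n-1)!\,\EE_\eta(V^n)=\int_0^\infty\lambda^{n-1}\ee^{-\Psi}\,\dd\lambda$.

(ii) Smoothness and the identity follow from \eqref{score} with $F=V$. Monotonicity follows from the comparison theorem. For $\eta>0$ we have $0\le\EE_\eta(U_1)=m-\eta\EE_\eta(K)$, so Jensen's inequality gives $\varphi(\eta)\ge\eta/m$.

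(iii) First let $\eta\to\infty$. Then $\EE_\eta(U_1)\to0$, so $\bar K:=\EE_\eta(K)\sim m/\eta$. By \eqref{U},
\[
M:=\int_0^1\sqrt{U_t}\,\dd W_t=-K(\heta-\eta),\qquad
K-\bar K=\int_0^1\frac{1-\ee^{-\eta(1-t)}}\eta\sqrt{U_t}\,\dd W_t.
\]
The It\^o isometry gives $\|K\|_{L^2}=O(\eta^{-1})$. The Burkholder--Davis--Gundy inequality then gives $\|M^2\|_{L^2}=O(\eta^{-1})$ and $\|K-\bar K\|_{L^4}=O(\eta^{-3/2})$. By (i), $\|V\|_{L^4}=O(\eta)$. Since $\EE_\eta(M^2)=\bar K$, H\"older's inequality yields
\[
\varphi''(\eta)=\EE_\eta(M^2V)-1=\frac{\EE_\eta\bigl(M^2(\bar K-K)V\bigr)}{\bar K}=O(\eta^{-1/2}).
\]

Now let $\eta\to-\infty$. Put $w(t):=\exp\{\frac12\int_0^t\omega\}$. Then $\omega=2w'/w$ and $\Psi=2\nu\log w(1)+y\omega(1)$. By \eqref{Laplace},
\[
w(0)=1,\qquad w'(t)=\frac\lambda2\int_0^t\ee^{-\eta(t-x)}w(x)\,\dd x.
\]
Picard iteration shows that $w(1)$ and $w'(1)$, as functions of $\eta$, are Laplace transforms of positive measures on $[0,1]$. So the first two $\eta$-derivatives of their logarithms are at most $1$ in absolute value. It follows that $|\partial_\eta\Psi|+|\partial_\eta^2\Psi|\le C(1+y\omega(1))$, and hence
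\[
|\varphi''(\eta)|\le C\int_0^\infty(1+y\omega(1))^2\ee^{-y\omega(1)}w(1)^{-2\nu}\,\dd\lambda
\le C\int_0^\infty w(1)^{-2\nu}\,\dd\lambda.
\]
The last integral is finite at $\eta=0$, by (i) with $y=0$. For each $\lambda>0$, the quantity $w(1)$ increases to infinity as $\eta\downarrow-\infty$. Dominated convergence completes the proof.
\proofend

\begin{thebibliography}{99}

\bibitem{BarPap}
\textsc{Barczy, M.} and \textsc{Pap, G.} (2016).
Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations.
\textit{Statistics} \textbf{50} 389--417.

\bibitem{BKT}
\textsc{Ben Alaya, M.}, \textsc{Kebaier, A.} and \textsc{Tran, N. K.} (2020).
Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations.
\textit{Scandinavian Journal of Statistics} \textbf{47} 1401--1464.

\bibitem{BenPap}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2015).
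Local asymptotic quadraticity of statistical experiments connected with a Heston model.
ArXiv: \texttt{1501.03664}.

\bibitem{Ber}
\textsc{Berger, J.} (1980).
Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters.
\textit{Annals of Statistics} \textbf{8} 545--571.

\bibitem{Bly}
\textsc{Blyth, C. R.} (1951).
On minimax statistical decision procedures and their admissibility.
\textit{Annals of Mathematical Statistics} \textbf{22} 22--42.

\bibitem{Bro}
\textsc{Brown, L. D.} (1971).
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
\textit{Annals of Mathematical Statistics} \textbf{42} 855--903.

\bibitem{BroHwa}
\textsc{Brown, L. D.} and \textsc{Hwang, J. T.} (1982).
A unified admissibility proof.
In \textit{Statistical Decision Theory and Related Topics III}, Vol.~1, 205--230. Academic Press.

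\bibitem{CleZid}
\textsc{Clevenson, M. L.} and \textsc{Zidek, J. V.} (1975).
Simultaneous estimation of the means of independent Poisson laws.
\textit{Journal of the American Statistical Association} \textbf{70} 698--705.

\bibitem{CIR}
\textsc{Cox, J. C.}, \textsc{Ingersoll, J. E.} and \textsc{Ross, S. A.} (1985).
A theory of the term structure of interest rates.
\textit{Econometrica} \textbf{53} 385--407.

\bibitem{Gus}
\textsc{Gushchin, A. A.} (1995).
On asymptotic optimality of estimators of parameters under the LAQ condition.
\textit{Theory of Probability and Its Applications} \textbf{40} 261--272.

\bibitem{Han1}
\textsc{Hansen, B. E.} (2014).
Asymptotic moments of autoregressive estimators with a near unit root and minimax risk.
\textit{Advances in Econometrics} \textbf{33} 3--21.

\bibitem{Han2}
\textsc{Hansen, B. E.} (2016).
Efficient shrinkage in parametric models.
\textit{Journal of Econometrics} \textbf{190} 115--132.

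\bibitem{Har}
\textsc{Hartigan, J. A.} (2012).
Asymptotic admissibility of priors and elliptic differential equations.
\textit{IMS Collections} \textbf{8} 117--130.

\bibitem{Hes}
\textsc{Heston, S.} (1993).
A closed-form solution for options with stochastic volatility with applications to bond and currency options.
\textit{Review of Financial Studies} \textbf{6} 327--343.

\bibitem{JamSte}
\textsc{James, W.} and \textsc{Stein, C.} (1961).
Estimation with quadratic loss.
In \textit{Proceedings of the Fourth Berkeley Symposium}, Vol.~1, 361--379.

\bibitem{JanMor}
\textsc{Jansson, M.} and \textsc{Moreira, M. J.} (2006).
Optimal inference in regression models with nearly integrated regressors.
\textit{Econometrica} \textbf{74} 681--714.

\bibitem{KarShr}
\textsc{Karatzas, I.} and \textsc{Shreve, S. E.} (1991).
\textit{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{Nin}
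\textsc{Ning, B.} (2026).
Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition.
ArXiv: \texttt{2611.19479}.

\bibitem{Ove}
\textsc{Overbeck, L.} (1998).
Estimation for continuous branching processes.
\textit{Scandinavian Journal of Statistics} \textbf{25} 111--126.

\bibitem{PloPhi}
\textsc{Ploberger, W.} and \textsc{Phillips, P. C. B.} (2012).
Optimal estimation under nonstandard conditions.
\textit{Journal of Econometrics} \textbf{169} 258--265.

\bibitem{Ste}
\textsc{Stein, C.} (1956).
Inadmissibility of the usual estimator for the mean of a multivariate normal distribution.
In \textit{Proceedings of the Third Berkeley Symposium}, Vol.~1, 197--206.

\bibitem{TanKom}
\textsc{Tanaka, F.} and \textsc{Komaki, F.} (2008).
A superharmonic prior for the autoregressive process of the second order.
\textit{Journal of Time Series Analysis} \textbf{29} 444--452.

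\bibitem{Vaart}
\textsc{van der Vaart, A. W.} (1998).
\textit{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
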